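# The exact learning threshold of a large federation at high load, at every temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Catania et al. model federated learning by $y$ ferromagnetically coupled students who infer a Mattis teacher from noisy or disjoint data. We determine the equilibrium learning threshold of this model rigorously, for statistically equivalent students, when the dimension, the load and $y$ tend to infinity in this order, with the inverse temperatures rescaled with the load. The threshold is an elementary function of the temperature, the coupling and the correlation between the datasets. It remains exact where replica symmetry is broken. Above an explicit coupling it does not depend on the temperature and equals the information-theoretic threshold. The proof combines a two-level variational formula for the free energy with a marginality theorem for spin glasses whose single-site potential is of Griffiths–Hurst–Sherman type.

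**Introduction—** In federated learning, clients keep their data and exchange only model parameters [1]. Catania, Decelle, Manzan, Seoane and Tantari [2] turned this into a problem about disordered systems. Each student learns from its own data, and a ferromagnetic coupling pulls the students' weights together, as in the replicated ensembles of [3]. Their replica-symmetric calculation predicts that cooperation saves data. It also predicts that the triple point of a large federation of noisy students moves to the threshold of one student with clean data.

Much of the learning phase, however, borders a spin glass, where replica symmetry cannot be assumed. Even one student is delicate there. At high load it becomes the Sherrington–Kirkpatrick (SK) model with a ferromagnetic term, whose free energy is known [4]. Toulouse predicted that its spin-glass/ferromagnet boundary is vertical [5]. This rests on the accumulation of the Parisi measure at zero overlap, which was proved only recently, by Lopatto [6]; see also Pei [7].

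These results do not cover a federation, which can be glassy in two ways at once. Each student can freeze in its own noise. The average of the students can also freeze in the noise that they share. That average behaves as a zero-temperature spin glass with continuous spins, and its potential is itself the solution of a Parisi problem.

Here we find the learning threshold of this two-level system in closed form. The derivation of the free energy adapts the many-sample concentration method of Subag and of Chen, Panchenko and Subag [8,9], together with Chatterjee's argument for disorder chaos [10]. The idea of excluding a gap at zero overlap through the convexity of $\Gamma(t)/t$ appears, for the SK model, in [7]. We need it for a much larger class of spins and prove it in that generality.

**Definition of the model and training tasks—** The teacher's pattern $\hat\xi$ is uniform in $\{\pm1\}^N$. It produces examples $s\in\{\pm1\}^N$ with probability proportional to $\exp(\hat\beta(s\cdot\hat\xi)^2/2N)$, where $\hat\beta<1$. Put $\theta=\hat\beta/(1-\hat\beta)$. Each student $u$ holds $M=\alpha N$ examples $\eta^{u\mu}$, obtained in one of two ways.

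**(i) Student-dependent noise (SDN).** All students receive the same examples, but every bit of every copy is flipped independently with probability $(1-r)/2$, where $0<r\le1$.

**(ii) Student-dependent dataset (SDD).** The students receive independent examples, and $r=1$.

The weights $\xi^u\in\{\pm1\}^N$ have the law [2]

$$
P(\xi)\propto\exp\Big(\frac{\beta_0}{2N}\sum_{u,\mu}(\eta^{u\mu}\cdot\xi^u)^2+\frac{\gamma}{2y}\Big|\sum_u\xi^u\Big|^2\Big).\tag{1}
$$

The *high-load limit* is $\alpha\to\infty$ with $\beta_0=\beta/\sqrt\alpha$ and $\theta=\lambda/(r^2\sqrt\alpha)$. This scaling keeps both the glass transition and the learning transition at finite parameters. As shown in Appendix E, it leads to

$$
P(\xi)=\frac1Z\exp\Big(\frac\beta2\sum_u\xi^u\cdot J^u\xi^u+\frac{\gamma}{2y}\Big|\sum_u\xi^u\Big|^2\Big),\qquad
J^u=\frac\lambda N\hat\xi\hat\xi^{\mathsf T}+\sqrt c\,W^0+\sqrt{1-c}\,W^u.\tag{2}
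$$

The $W^u$ are independent GOE matrices with off-diagonal variance $1/N$. The correlation is $c=r^4$ for SDN and $c=0$ for SDD. Throughout, $\beta>0$, $\gamma\ge0$, $\lambda\ge0$ and $c\in[0,1]$.

Write $R(x,x')=x\cdot x'/N$ and $m_u=R(\xi^u,\hat\xi)$. A gauge transformation lets us take $\hat\xi=\mathbf 1$. We put $H^u(x)=x\cdot W^ux/2$, which has covariance $NR^2/2$, and $H=H^0$.

**Thermodynamics and the free energy—** The function $F_{N,y}(\lambda)=(Ny)^{-1}\mathbb E\log Z$ is convex in $\lambda$, and

$$
\partial_\lambda F_{N,y}=\tfrac\beta2\,\mathbb E\langle m_1^2\rangle.\tag{3}
$$

The order parameter is the empirical law $\mu_a$ of the coordinates of the *consensus* $a=y^{-1}\sum_u\xi^u$. For a law $\mu$ on $[-1,1]$, let $m(\mu)$ and $q(\mu)$ be its first two moments. Let $e(\mu)$ be the limit of $N^{-1}\mathbb E\max H(a)$ over vectors whose empirical law tends to $\mu$.

For a distribution function $\zeta$ on $[0,1]$, let $\Phi_\zeta$ solve

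$$
\partial_t\Phi+\tfrac{\beta^2}2(\Phi_{xx}+\zeta\Phi_x^2)=0,\qquad\Phi(1,x)=\log2\cosh x.
$$

Define

$$
V_{\zeta,t}(a)=\sup_x\{ax-\Phi_\zeta(t,x)\}+\frac{\beta^2}2\int_t^1s\zeta(s)\,ds,\qquad
S(\mu)=-\sup_\zeta\int V_{\zeta,\,cq(\mu)}\,d\mu.\tag{4}
$$

In particular, $S(\delta_0)=F_{\rm SK}$ is Parisi's formula for one student without a teacher. Put $b=\beta\sqrt c$.

**Theorem 1.** *In the model (2), $\lim_{y\to\infty}\limsup_{N\to\infty}|F_{N,y}(\lambda)-F(\lambda)|=0$, where*

$$
F(\lambda)=\max_\mu\Big\{b\,e(\mu)+S(\mu)+\frac\gamma2q(\mu)+\frac{\beta\lambda}2m(\mu)^2\Big\}.\tag{5}
$$

The term $e$ describes the glass of the consensus, and $S$ describes the glass of a student around it. The proof is in Appendix B.

**Results—** Let $T_*=\max(1,1/\beta)$, and define

$$
\lambda_c=\frac{\omega+\sqrt{\omega^2-4c}}2,\qquad
\omega=\max\Big\{2\sqrt c,\ T_*+\frac c{T_*}-\frac\gamma\beta\Big\}.\tag{6}
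$$

**Theorem 2.** *Consider the model (2), with any $\beta>0$, $\gamma\ge0$ and $c\in[0,1]$.*

*(a) If $\lambda>\lambda_c$, then $\liminf_{y\to\infty}\liminf_{N\to\infty}\mathbb E\langle m_1^2\rangle>0$.*

*(b) If $\lambda<\lambda_c$, then $\lim_{y\to\infty}\limsup_{N\to\infty}\mathbb E\langle m_1^2\rangle=0$.*

**Corollary 3.** *Both statements hold for the model (1) under the high-load scaling, with the lower or upper limits taken in the order $N\to\infty$, $\alpha\to\infty$, $y\to\infty$.*

At $\gamma=0$ we recover the working-alone threshold $\lambda_c=T_*$. Below $\sqrt c$, no estimator based on the matrices $J^u$ correlates with the teacher. The federation attains this bound exactly when

$$
\gamma\ge\gamma_c:=\begin{cases}(1-\beta\sqrt c)^2,&\beta\le1,\\ \beta(1-\sqrt c)^2,&\beta\ge1.\end{cases}
$$

**(i) SDN.** The critical load is $\alpha_c=\lambda_c^2/(\theta r^2)^2$. For $\gamma\ge\gamma_c$ it equals the clean-data value $\theta^{-2}$. The cancellation of the noise, predicted in [2] at the triple point, therefore holds along a whole vertical boundary. The smallest coupling that achieves it is $(1-r^2)^2$, attained at the students' own glass transition $\beta=1$.

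For $r<1$, every $\gamma>0$ strictly lowers the threshold at every temperature. At fixed $\gamma$, however, $\lambda_c\to1$ as $\beta\to\infty$. The benefit survives at low temperature only if $\gamma$ grows at least in proportion to $\beta$.

**(ii) SDD.** The threshold is $\lambda_c=\big(\max(1,\beta)-\gamma\big)_+/\beta$. Once $\gamma\ge\max(1,\beta)$, any positive signal per student suffices in a large enough federation.

Two statements lie behind (6). The first locates the onset of consensus and rules out an earlier first-order transition. Put $\Lambda(x)=x+c/x$ for $x>\sqrt c$, and $\Lambda(x)=2\sqrt c$ otherwise.

**Proposition 4.** *One has $F(\lambda)>F_{\rm SK}$ if and only if $\Lambda(\lambda)+\gamma/\beta>\Lambda(T_*)$.*

The second says that a glassy consensus never hides a detectable teacher. Call $V\in C[-1,1]$ *admissible* if it is even and $C^1$ on $(-1,1)$, and $V'$ is convex on $[0,1)$. This is the Griffiths–Hurst–Sherman (GHS) condition of [11]. Set

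$$
G(V;q,m)=\max\Big\{b\,e(\mu)-\int V\,d\mu:\ q(\mu)=q,\ m(\mu)=m\Big\}.
$$

**Theorem 5.** *Fix $b>0$, $q\in(0,1)$ and $C<\infty$. Uniformly over admissible $V$ with $|V|\le C$,*

$$
G(V;q,m)\ge G(V;q,0)-\big(\tfrac b2+o(1)\big)m^2\qquad(m\to0).
$$

These two statements are proved in Appendices C and D.

*Proof of Theorem 2.* (a) By (3) and convexity, it suffices to show that $F(\lambda)>F(0)$. Proposition 4 gives $F(\lambda)>F_{\rm SK}$, so we may assume that $F(0)>F_{\rm SK}$. A maximizer $\mu$ of (5) at $\lambda=0$ then has $q=q(\mu)>0$.

It also has $q<1$. Otherwise, shrink it by a factor $1-\varepsilon$. This gains at least $\varepsilon\inf_{\zeta,t}V'_{\zeta,t}(1-\varepsilon)-O(\varepsilon)$, which is positive for small $\varepsilon$ by Appendix A.3.

If $c=0$, replace $\mu$ by the law of $|a|$. This preserves $S$ and $q$ and makes $m$ positive, so $F(\lambda)>F(0)$.

Suppose that $c>0$. At fixed $q$, both $e$ and $S$ are concave and invariant under $a\mapsto-a$. We may therefore take $m(\mu)=0$. Let $\mathcal V$ be the convex hull of the functions $V_{\zeta,cq}$. Its elements are admissible and uniformly bounded, by Appendix A.3. The minimax theorem gives

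$$
\max_{q(\mu)=q,\ m(\mu)=m}\{b\,e(\mu)+S(\mu)\}=\inf_{V\in\mathcal V}G(V;q,m).
$$

Theorem 5 now yields $F(\lambda)\ge F(0)+\frac\beta2(\lambda-\sqrt c-o(1))m^2$. This exceeds $F(0)$ for small $m>0$.

(b) If $\lambda_c>\sqrt c$, Proposition 4 shows that $F$ is constant on $[0,\lambda_c]$. The claim follows from (3) and convexity.

If $\lambda_c=\sqrt c$, return to a uniformly random teacher. The average of the $J^u$ is a sufficient statistic, with signal-to-noise ratio $\lambda^2/(c+(1-c)/y)<1$. By [12], $\mathbb E\|\mathbb E[\hat\xi\hat\xi^{\mathsf T}\mid J]\|_F^2=o(N^2)$ below ratio one. Cauchy–Schwarz then gives $\mathbb E\langle m_1^2\rangle\to0$ for every $y$. ∎

**Discussion—** In the limit studied here, sufficiently strong cooperation attains the optimal threshold without any tuning of the temperature. The reason is that the GHS property of a binary weight survives three operations: averaging over the student's noise, replica symmetry breaking, and ferromagnetic coupling. The consensus inherits this property, which forces it to be marginal.

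The results concern equilibrium and statistically equivalent students, and they give no rate in $y$. The exact glassy boundary at fixed $y$ or fixed $\alpha$ is not determined here. The recent Parisi formulas for the Hopfield model [13] offer a route to fixed $\alpha$. Fixed $y$ seems to require a vector version of Lemma D.

# Appendix: Supplemental Material

## A. The Parisi equation and the Parisi formula

### A.1. The equation

Take $\kappa>0$ and a bounded nondecreasing function $\rho\ge0$. For a convex, 1-Lipschitz terminal condition with bounded higher derivatives, consider

$$
u_t+\tfrac{\kappa^2}2(u_{xx}+\rho u_x^2)=0,\qquad
dX_t=\kappa^2\rho\,u_x\,dt+\kappa\,dB_t,\qquad
\Gamma(t)=\mathbb E\,u_x(t,X_t)^2.\tag{A1}
$$

Unless stated otherwise, $X_0=0$. We use the following standard facts [14,15].

- The solution is convex and 1-Lipschitz in $x$, and has bounded higher derivatives in $x$.
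- It is increasing in the terminal condition, and Lipschitz in $\rho\in L^1$ uniformly in $x$.
- For $t_1<t_2$, its $x$-derivatives on $[0,t_1]$ are bounded in terms of $\kappa$, $t_2$, $t_2-t_1$ and $\rho(t_2)$ alone.
- The first variation of $u(0,X_0)$ in $\rho$ is $\frac{\kappa^2}2\int\Gamma\,\delta\rho$.

Itô's formula gives, for almost every $t$,

$$
\Gamma'=\kappa^2\mathbb Eu_{xx}^2,\qquad
(\mathbb Eu_{xx})'=-\kappa^2\rho\,\mathbb Eu_{xx}^2,\qquad
\Gamma''=\kappa^4\mathbb E(u_{xxx}^2-2\rho u_{xx}^3).\tag{A2}
$$

Call an even convex function *GHS* if its derivative is concave on $[0,\infty)$. Equation (A1) preserves this property. Indeed, $w=u_{xxx}$ vanishes at $x=0$ and solves

$$
w_t+\tfrac{\kappa^2}2w_{xx}+\kappa^2\rho(u_xw_x+3u_{xx}w)=0,
$$

so the maximum principle on the half-line preserves its sign.

### A.2. The formula

Divide the sites into finitely many classes with rational proportions $w_k$. Give class $k$ a finite, compactly supported measure $\nu_k$ on $\mathbb R$, and a continuous map $\phi_k:\mathbb R\to\mathbb R^j$ whose first component is $s^2$. Let $\Omega_\eta$ be the set of $s\in\mathbb R^N$ for which the average of $\phi_{k(i)}(s_i)$ is within $\eta$ of an attainable value $o$. Put $d=o_1$. For an independent standard Gaussian vector $z$, the constrained Parisi formula states that

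$$
\lim_{\eta\downarrow0}\lim_N\frac1N\mathbb E\log\int_{\Omega_\eta}e^{\kappa H(s)+vz\cdot s}\prod_i\nu_{k(i)}(ds_i)
=\inf_{\zeta,\ell}\Big\{\sum_kw_k\mathbb E\Psi_k(0,vz_1)-\ell\cdot o-\frac{\kappa^2}2\int_0^dt\zeta\,dt\Big\}.\tag{A3}
$$

Either the upper or the lower limit in $N$ may be used. Here $\zeta$ is a distribution function on $[0,d]$. The function $\Psi_k$ solves (A1) with $\rho=\zeta$ and $\Psi_k(d,x)=\log\int e^{sx+\ell\cdot\phi_k(s)}\nu_k(ds)$.

Formula (A3) is a case of the vector-spin formula [16,17]. To see this, bundle the sites into blocks of size $D$, with covariance function $\kappa^2(\operatorname{tr}A)^2/2D+v^2\operatorname{tr}A$. If $\zeta$ is allowed to extend beyond $d$, raising it to one there does not increase the minimum over $\ell$, because $\Gamma\le d$ at the optimal $\ell$.

### A.3. One student

Each $\Phi_\zeta(t,\cdot)$ is GHS and strictly convex, and lies between $|x|$ and $|x|+C$. Since $V'_{\zeta,t}$ is the inverse of $\partial_x\Phi_\zeta(t,\cdot)$, the potentials $V_{\zeta,t}$ are admissible. They are Lipschitz in $t$ and in $\zeta\in L^1$, so they form a compact subset of $C[-1,1]$. In particular, $S$ is continuous.

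Moreover, $\partial_x\Phi_\zeta(t,x)=\mathbb E[\tanh X_1\mid X_t=x]\le\frac12(1+\tanh(x+\beta^2))$. Hence $V'_{\zeta,t}(a)\to\infty$ uniformly as $a\to1$.

Let $\zeta_*$ be the unique minimizer [14] of $\mathcal P(\zeta)=\Phi_\zeta(0,0)-\frac{\beta^2}2\int t\zeta$. Put $\chi=\partial_x^2\Phi_{\zeta_*}(0,0)$.

**Lemma A.** *One has $\chi=1/(\beta T_*)$. The function $\Gamma$ associated with $\zeta_*$ satisfies $\Gamma(t)\le\beta^2\chi^2t$ on $[0,1]$.*

*Proof.* If $\beta\le1$, then $\zeta_*\equiv1$ and $\Phi_{xx}=\operatorname{sech}^2x$. Both claims follow from (A2).

If $\beta>1$, the Parisi measure has support $[0,q_\beta]$ with $q_\beta>0$ [6]. On its support $\Gamma(t)=t$, so $\beta\chi=1$.

For $t\ge q_\beta$, the drift is $\beta^2\tanh x$. The density of $X_t$ is therefore proportional to $f_t(x)\cosh x$, where $f_t$ solves the heat equation. By [18, Lemma 2.2], $f_{q_\beta}$ is even and nonincreasing on $[0,\infty)$, and the heat flow preserves this. With $Y=\operatorname{sech}^2X_t$, Chebyshev's association inequality gives, as in [18],

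$$
\frac{\mathbb EY^3}{\mathbb EY^2}\ge\frac{\int\operatorname{sech}^5}{\int\operatorname{sech}^3}=\frac34.
$$

Thus $\Gamma''=\beta^4\mathbb E(4Y^2-6Y^3)<0$ for $t>q_\beta$. Since $\Gamma(q_\beta)=q_\beta$ and $\Gamma'(q_\beta)=1$, the bound follows. ∎

## B. Derivation of the quenched free energy

We use $\|W^u\|\le3$ freely, since the exceptional event contributes negligibly. We also ignore roundings that change overlaps by $O(1/N)$.

### B.1. The energy of the consensus

For finitely supported $\mu$, apply (A3) with the frequency of every atom constrained, and let $\kappa\to\infty$. This shows that $e(\mu)$ exists and is concave at fixed $q$.

On the cube, $|H(a)-H(a')|\le3\sqrt N|a-a'|$. Hence $e$ extends continuously to all laws and stays concave at fixed $q$. A finite covering of the space of laws and Gaussian concentration give, for continuous $U$,

$$
\frac1N\mathbb E\max_{a\in[-1,1]^N}\{bH(a)+NU(\mu_a)\}\longrightarrow\max_\mu\{b\,e(\mu)+U(\mu)\}.\tag{B1}
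$$

We also need a positive-temperature approximation of $G$. Let $m^2<q<1$. Apply (A3) to the weight $e^{K(bH(a)-\sum_iV(a_i))}$ and the uniform probability on the cube, with $q$ and $m$ constrained. After division by $K$, the result is

$$
G_K(V;q,m)=\min_{\rho,L,h}\Big\{u(0,h)-hm-\frac{Lq}2-\frac{b^2}2\int_0^qt\rho\,dt\Big\}.\tag{B2}
$$

Here $\rho/K$ is a distribution function on $[0,q]$, and $u$ solves (A1) with $\kappa=b$ and

$$
u(q,x)=\frac1K\log\int_{-1}^1e^{K(ax+La^2/2-V(a))}\frac{da}2.\tag{B3}
$$

The minimum exists because $u(0,h)\ge u(q,h)$ and $(q,m)$ is interior to the set of possible moments.

Clearly $G_K\le G$. Also $G_K\to G$ as $K\to\infty$. To see this, approximate an optimal law by one with a bounded density and the same moments. Take a maximizer of $H$ with that law, and resample each coordinate within its cell of a fine partition. The energy changes by an arbitrarily small multiple of $N$, and the entropy cost is $O(N)$, independently of $K$.

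### B.2. Students around a fixed consensus

For $n$ students and $a\in[-1,1]^N$, put $\delta^u=\xi^u-a$. Let $\mathcal B_n(a)$ be the set of configurations in which

$$
|R(\delta^u,a)|,\quad|R(\delta^u,\mathbf 1)|,\quad|R(\delta^u,\delta^v)|\ \ (u\ne v)
$$

are all at most $n^{-1/2}$. When this set is nonempty, define

$$
Y_n(a)=\frac1n\log\sum_{\mathcal B_n(a)}\exp\Big(\beta\sum_u\big[\sqrt c\,H(\delta^u)+\sqrt{1-c}\,H^u(\xi^u)\big]\Big).
$$

On $\mathcal B_n(a)$, the average of the $\delta^u$ has norm $o_n(1)\sqrt N$. Expanding the quadratic terms around $a$ shows that $n^{-1}\log Z$, with the sum restricted to $\mathcal B_n(a)$, equals

$$
bH(a)+Y_n(a)+\frac N2\big(\gamma q(\mu_a)+\beta\lambda m(\mu_a)^2\big)+o_n(1)N.\tag{B4}
$$

Moreover, $\sum_{u,v}R(\delta^u,\delta^v)^2\le Cn$ on this set. Thus $Y_n(a)$ is $C\sqrt{N/n}$-Lipschitz in the underlying standard Gaussians. Over any deterministic set of at most $(n+1)^N$ centers,

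$$
\mathbb E\max_a|Y_n(a)-\mathbb EY_n(a)|\le CN\sqrt{\log(n+1)/n}.\tag{B5}
$$

### B.3. Upper bound

Call a group of $n$ students *regular* if their magnetizations lie in an interval of length $1/n$, and so do their pairwise overlaps. By Ramsey's theorem, every configuration of $y$ students splits into regular groups and at most $r(n)$ remaining students. The number of possible splittings does not depend on $N$.

By Cauchy–Schwarz, the coupling term of the whole federation is at most the sum of the coupling terms of the parts. Each remaining student contributes $O(N)$. The log-partition function of each group concentrates around a common mean. Therefore $\limsup_y\limsup_NF_{N,y}$ is at most the upper limit of the free energy of $n$ students restricted to regular configurations.

For large $n$, a regular configuration belongs to $\mathcal B_n(a)$, where $a$ is its own average. There are at most $(n+1)^N$ such averages. By (B1), (B4) and (B5), it remains to prove that

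$$
\mathbb EY_n(a)\le N\big(S(\mu_a)+o_n(1)\big).\tag{B6}
$$

Fix $x\in[-x_0,x_0]^N$. Adding $x\cdot\delta^u$ to each student's exponent changes $Y_n$ by at most $x_0o_n(1)N$. Now drop the constraints between different students, so that the sum factorizes. With $q=q(\mu_a)$, each student's Gaussian process has covariance $N$ times

$$
\frac{\beta^2}2\big[c(R-q)^2+(1-c)R^2\big]+o_n(1)=\frac{\beta^2}2(R-cq)^2+\text{const}+o_n(1).
$$

This function is convex in $R$, with nonnegative derivative on $[cq,1]$. Guerra's interpolation [19], with cascade overlaps in that interval, gives for every $\zeta$

$$
\mathbb EY_n(a)\le\sum_i\big[\Phi_\zeta(cq,x_i)-a_ix_i\big]-\frac{N\beta^2}2\int_{cq}^1t\zeta\,dt+(1+x_0)o_n(1)N.
$$

By Dini's theorem, restricting the supremum in (4) to $|x|\le x_0$ has an error that vanishes uniformly as $x_0\to\infty$. Optimizing over $x$ and $\zeta$ proves (B6).

### B.4. Lower bound

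The right side of (5) is continuous in $c$, and $F_{N,y}$ is continuous in $c$ uniformly in $N$ and $y$. We may thus assume that $c<1$. It suffices to treat a law $\mu$ with finitely many atoms $a_k\in(-1,1)$ and rational weights. Put $q=q(\mu)$.

Fix $a$ with this law. Consider the *slice* of configurations $\xi$ for which $\delta=\xi-a$ sums to zero on every class $\{i:a_i=a_k\}$. On the slice, $\delta$ is orthogonal to both $a$ and $\mathbf 1$. Up to a centered additive constant, a student's exponent in $Y_y(a)$ has the law of

$$
\beta H(\delta)+\beta\sqrt{(1-c)q}\ z\cdot\delta.\tag{B7}
$$

Different students have independent fields $z$, and their quadratic parts have correlation $c$.

*Free energy of the slice.* Apply (A3) to the spins $\pm1-a_k$, with $d=1-q$. The exact class constraints and their $\eta$-relaxations differ by $o_\eta(1)$ in free energy, as one sees by flipping $O(\eta N)$ spins.

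Shift the order parameter to $[q,1]$, extend it by zero to $[0,q)$, and put $I(t)=\beta^2\int_t^1\zeta$. With a multiplier $x_k$ for class $k$, direct substitution shows that

$$
\Psi_k(t-q,x)=\Phi_\zeta\big(t,x+x_k-a_kI(t)\big)-a_k(x+x_k)+\tfrac12a_k^2I(t).
$$

Averaging over the Gaussian field continues the equation from time $q$ back to time $cq$. With $x_k'=x_k-a_kI(q)$, the functional in (A3) becomes

$$
\sum_kw_k\big[\Phi_\zeta(cq,x'_k)-a_kx'_k\big]-\frac{\beta^2}2\int_q^1t\zeta\,dt.
$$

This is at least $S(\mu)$.

*Different students are nearly orthogonal.* Sample two students independently from their Gibbs measures on the slice. Let $O(t)=\mathbb E\langle R(\delta^1,\delta^2)^2\rangle$ when their quadratic parts have correlation $t$. Expand each $\mathbb E_z\langle\delta_i\delta_j\rangle$ in Hermite polynomials. This gives

$$
O(t)=\sum_{j\ge0}o_jt^j,\qquad o_j\ge0,\qquad\sum_jo_j\le1.
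$$

Let $\varphi(t,\varepsilon)$ be $N^{-1}$ times the expected log-partition function of the pair, with the added term $\varepsilon NR(\delta^1,\delta^2)^2$.

At $t=0$, after averaging over the disorder, the two samples are independent and uniform on the slice. The uniform law has a polynomially bounded density with respect to the product law with mean $a$. Hoeffding's and Jensen's inequalities therefore give $\varphi(0,\varepsilon)\le\varphi(0,0)+o(1)$ for some fixed $\varepsilon>0$.

Gaussian integration by parts gives $\partial_t\varphi\le\frac{\beta^2}2\partial_\varepsilon\varphi$. Also $\varphi(t,0)=\varphi(0,0)$. For $t_0=\min(\frac12,\varepsilon/\beta^2)$, it follows that

$$
\tfrac\varepsilon2O(t_0)\le\varphi(t_0,\varepsilon/2)-\varphi(t_0,0)\le\varphi(0,\varepsilon)-\varphi(0,0)=o(1).
$$

Thus every $o_j$ tends to zero. Since $c<1$, we get $O(c)\to0$.

For fixed $y$, the product of the slice Gibbs measures therefore gives $\mathcal B_y(a)$ a mass tending to one in probability. By concentration, $\mathbb EY_y(a)\ge NS(\mu)-o(N)$. This holds for every permutation of $a$. Choose the permutation that maximizes $H$, and use (B4) and (B5). Letting $y\to\infty$ proves Theorem 1. ∎

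## C. The onset of consensus

### C.1. Instability of the state without consensus

The top eigenvalue of $\sqrt c\,W^0+\lambda\mathbf 1\mathbf 1^{\mathsf T}/N$ tends to $\Lambda(\lambda)$ [20]. Normalize its eigenvector to have norm $\sqrt N$. Its component orthogonal to $\mathbf 1$ has a uniformly distributed direction. Truncating its coordinates at a large constant $A$ therefore changes it by $o_A(1)\sqrt N$.

Multiply the truncated vector by a small $\varepsilon$ to obtain $a$. With $q=q(\mu_a)$,

$$
\frac bNH(a)+\frac{\beta\lambda}2m(\mu_a)^2\ge\frac{\beta q}2\big(\Lambda(\lambda)-o_A(1)\big).
$$

The number $\chi_\zeta=\partial_x^2\Phi_\zeta(0,0)$ is positive and continuous in $\zeta$. Taylor expansion of (4), uniformly in $\zeta$, gives

$$
S(\mu_a)=\inf_\zeta\Big\{\mathcal P(\zeta)-\frac q2\big(\chi_\zeta^{-1}+\beta^2c\chi_\zeta\big)\Big\}+o(q).
$$

As $\varepsilon\to0$, the minimizers converge to $\zeta_*$. Lemma A then gives $S(\mu_a)=F_{\rm SK}-\frac{\beta q}2\Lambda(T_*)+o(q)$. By (B1), we conclude that $F(\lambda)>F_{\rm SK}$ whenever $\Lambda(\lambda)+\gamma/\beta>\Lambda(T_*)$.

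### C.2. Absence of an earlier transition

Write $\Phi=\Phi_{\zeta_*}$. Fix $\tau\in[0,1]$ and $\varepsilon>0$. For $0\le L<1/\chi$ and a standard Gaussian $z$, put

$$
\chi_L=\frac{\chi}{1-L\chi},\qquad
f_L(x)=\varepsilon\log\mathbb E\exp\big(\Phi(\tau,x+\sqrt{\varepsilon L}\,z)/\varepsilon\big).
$$

Then $\partial_Lf_L=\frac12(\varepsilon f_L''+f_L'^2)$. This is an equation of the form (A1), so $f_L$ is GHS. Let $v$ solve (A1) on $[0,\tau]$ with $\kappa=\beta$, $\rho=\zeta_*$ and $v(\tau,\cdot)=f_L$.

**Lemma C.** *For every $h$,*

$$
v(0,h)\le\Phi(0,0)+\frac{\beta^2\tau}2(\chi_L-\chi)+\frac{\chi_Lh^2}2+\frac{\varepsilon L\chi_L}2.
$$

*Proof.* Put $p=v_x$, and define $\mathcal Lw=w_t+\frac{\beta^2}2w_{xx}+\beta^2\zeta_*(pw)_x$. Differentiating (A1) gives

$$
\mathcal L(pp_x)=\beta^2p_xp_{xx}\le0\qquad(x\ge0).
$$

Let $w=\partial_Lp$ and $\psi(t,x)=\mathbb E[p(\tau,X_\tau)^2\mid X_t=x]$. Both $w$ and $\psi_x$ are odd and are annihilated by $\mathcal L$. At time $\tau$ they equal $pp_x+\frac\varepsilon2p_{xx}$ and $2pp_x$, respectively. The maximum principle gives

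$$
w\le pp_x,\qquad0\le\psi_x\le2pp_x\qquad(x\ge0).\tag{C1}
$$

Divide the first inequality by $x$ and let $x\to0$. This gives $\partial_Lp_x(0,0)\le p_x(0,0)^2$, and hence $p_x(0,0)\le\chi_L$.

Next, differentiate $\Gamma(\tau)$ in $L$. Both the observable and the drift vary, so

$$
\partial_L\Gamma(\tau)=2\mathbb E[pw](\tau,X_\tau)+\beta^2\int_0^\tau\zeta_*\,\mathbb E[w\psi_x](t,X_t)\,dt.
$$

The function $p^2$ increases with $|x|$, whereas $p_x$ decreases. We apply (C1), Chebyshev's association inequality, the monotonicity of $\Gamma$, and then (A2):

$$
\partial_L\Gamma(\tau)\le2\Gamma(\tau)\Big(\mathbb Ep_x(\tau,X_\tau)+\beta^2\int_0^\tau\zeta_*\,\mathbb Ep_x^2\,dt\Big)=2\Gamma(\tau)p_x(0,0)\le2\Gamma(\tau)\chi_L.
$$

Since $\partial_L\chi_L=\chi_L^2$, Lemma A implies that $\Gamma(\tau)\le\beta^2\tau\chi_L^2$. Consequently

$$
\partial_Lv(0,0)=\tfrac12\big(\varepsilon\,\mathbb Ep_x(\tau,X_\tau)+\Gamma(\tau)\big)\le\tfrac12\big(\varepsilon\chi_L+\beta^2\tau\chi_L^2\big).
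$$

Integrate this in $L$. The GHS property gives $v(0,h)\le v(0,0)+\chi_Lh^2/2$, which completes the proof. ∎

Now take $m^2<q<1$, $\tau=cq$ and $V=V_{\zeta_*,\tau}$. Bounding $\Phi(\tau,\cdot)$ below by its affine minorants gives

$$
\max_{|a|\le1}\{ax+La^2/2-V(a)\}\le f_L(x)-\frac{\beta^2}2\int_\tau^1t\zeta_*\,dt.
$$

The left side dominates (B3). In (B2), choose $\rho(s)=\zeta_*(cs)$ for $s<q$. The time change $t=cs$ turns the equation for $u$ into that for $v$. Also $b^2\int_0^qs\rho\,ds\ge\beta^2\int_0^\tau t\zeta_*\,dt$.

Take $h=m/\chi_L$, apply Lemma C, and let $K\to\infty$ and $\varepsilon\to0$. We obtain

$$
G(V;q,m)\le F_{\rm SK}+\frac q2\big[\beta^2c(\chi_L-\chi)-L\big]-\frac{m^2}{2\chi_L}.
$$

For positive $\lambda\in[\sqrt c,T_*]$, choose $L=\beta(T_*-\lambda)$, so that $\chi_L=1/(\beta\lambda)$. We have $S(\mu)\le-\int V\,d\mu$, and laws with $m^2<q<1$ are dense. Hence (5) gives

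$$
F(\lambda)\le F_{\rm SK}+\tfrac12\big[\gamma+\beta\Lambda(\lambda)-\beta\Lambda(T_*)\big]_+.
$$

Monotonicity in $\lambda$ extends this bound to $[0,T_*]$. For $\lambda>T_*$, the inequality in Proposition 4 holds automatically. This proves Proposition 4. ∎

## D. Transition from the spin glass to retrieval

### D.1. An inequality for GHS functions

**Lemma D.** *Let $g$ be smooth, odd and bounded, with bounded derivatives, and suppose that $0\le g'(x)\le g(x)/x$. Under the density proportional to $\exp(\int_0^xg-x^2/2)$,*

$$
\mathbb E\big[g''^2-2g'^3-2g'^2+2g^2\big]\ge0.\tag{D1}
$$

*Proof.* Put

$$
k=g/x,\qquad d=k-g',\qquad z=d'-d/x,\qquad Q=kd(k-d),\qquad P=k(k-2d).
$$

Then $0\le d\le k$, $k'=-d/x$ and $g''=-z-2d/x$. There is no singularity at zero, because $d=O(x^2)$.

Integration by parts reads $\mathbb E\phi'=\mathbb E[x(1-k)\phi]$. Applied in turn to $\phi=xk^2$, $xk^3$, $d^2/x$ and $xQ$, it gives

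$$
\begin{aligned}
\mathbb E[g^2-g'^2]&=\mathbb E[x^2k^3-d^2],\\
\mathbb E[x^2k^3-g'^3]&=\mathbb E[x^2k^4-3kd^2+d^3],\\
\mathbb Eg''^2&=\mathbb E[z^2+2d^2/x^2+2(1-k)d^2],\\
\mathbb E[xPz]&=\mathbb E[x^2(1-k)Q-2k^2d+5kd^2-d^3].
\end{aligned}
$$

By the first three identities, the left side of (D1) equals

$$
\mathbb E\big[z^2+2d^2/x^2-8kd^2+2d^3+2x^2k^4\big].
$$

By the fourth identity and $P^2=k^4-4kQ$, this is the expectation of

$$
\Big(z-\frac23xP\Big)^2+\Big(\frac43+\frac49k\Big)x^2Q+\frac{2d^2}{x^2}+\frac{14}9x^2k^4-\frac23d\,(4k^2+2kd-d^2).
$$

The first two terms are nonnegative. The next two sum to at least $\frac23\sqrt{28}\,dk^2$. The last has absolute value at most $\frac23\cdot5\,dk^2$. Since $\sqrt{28}>5$, the lemma follows. ∎

**Consequence.** *If $u$ in (A1) is GHS, $X_0=0$, and $\rho$ is constant on $(0,t_*)$, then $\Gamma(t)/t$ is convex on $(0,t_*)$.*

Indeed, by the Cole–Hopf transform, $X_t$ has density proportional to $\exp(\rho u(t,x)-x^2/2\kappa^2t)$. For $\rho>0$, apply Lemma D to $g(x)=\rho\kappa\sqrt t\,u_x(t,\kappa\sqrt t\,x)$. By (A2), the left side of (D1) is

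$$
\rho^2\kappa^2t\,(t^2\Gamma''-2t\Gamma'+2\Gamma)=\rho^2\kappa^2t^4(\Gamma/t)''.
$$

For $\rho=0$, hold the function $u(t,\cdot)$ fixed, divide (D1) by $\rho^2$, and let $\rho\downarrow0$.

### D.2. Proof of Theorem 5

The function $G$ is even in $m$. It suffices to show that any sequences $V_n$ and $m_n\downarrow0$ have a subsequence along which the claim holds.

Choose $K_n\to\infty$ so that $G_{K_n}$ is within $m_n^3$ of $G$ at both $(V_n;q,m_n)$ and $(V_n;q,0)$. Let $(\rho_n,L_n,h_n)$ minimize (B2) at $m_n$. Let $u_n$ and $\Gamma_n$ be the corresponding functions, with $X_0=h_n$.

The theorem of Ellis and Newman [11] states that an even density $e^{-U}$ on a symmetric interval, with $U'$ convex on the positive half, has a GHS log-Laplace transform. Thus (B3) is GHS, and so is every $u_n(t,\cdot)$.

*Optimality conditions.* Variation in $h$ gives $\partial_xu_n(0,h_n)=m_n$, so $h_n>0$. Variation in $L$ shows that the terminal spin has mean square $q$, so $\Gamma_n\le q$. Variation in $\rho$ shows that the support of $d\rho_n$ consists of minimizers of

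$$
D_n(t)=\int_t^q(\Gamma_n(s)-s)\,ds.
$$

Use $(\rho_n,L_n,0)$ as a trial point at $m=0$. The concavity of $\partial_xu_n(0,\cdot)$ on $[0,h_n]$ gives

$$
G_{K_n}(V_n;q,m_n)-G_{K_n}(V_n;q,0)\ge u_n(0,h_n)-u_n(0,0)-h_nm_n\ge-\tfrac12h_nm_n.\tag{D2}
$$

It remains to show that $\limsup h_n/m_n\le b$ along a subsequence.

*Compactness.* Put $a_n=(q-1/(3K_n^2))^{1/2}$. Jensen's inequality on the interval $[a_n-1/K_n,\,a_n+1/K_n]$ gives

$$
u_n(q,x)\ge a_nx+L_nq/2-C-1.
$$

Comparison with the affine solution of (A1) then yields

$$
u_n(0,h_n)\ge a_nh_n+\frac{L_nq}2+\frac{b^2a_n^2}2\int_0^q\rho_n\,dt-C-1.
$$

The minimum in (B2) is at most $2b+C$, and $\int\rho_n\le K_n$. Therefore $h_n+\int_0^q(q-t)\rho_n\,dt$ is bounded. By monotonicity,

$$
\rho_n(t)\le C'(q-t)^{-2}.\tag{D3}
$$

Pass to a subsequence on which $h_n\to h$ and $\rho_n\to\rho$ almost everywhere. By the interior bounds of A.1, we may also assume that $u_n-u_n(0,0)$ converges with all its $x$-derivatives, locally uniformly on $[0,q)\times\mathbb R$.

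The limit $u$ is a GHS solution of (A1), and $u_x(0,h)=0$. Moreover, $\Gamma_n\to\Gamma\le q$ on $[0,q)$, and $D_n\to D$ uniformly. By (D3), the largest support point of $d\rho_n$ tends to $q$, so $\min D_n\to0$. Hence

$$
D\ge0\ \text{ on }[0,q],\qquad D=0\ \text{ on the support of }d\rho.\tag{D4}
$$

*The field tends to zero.* Suppose that $h>0$. The function $u_x(0,\cdot)$ is concave and nondecreasing on $[0,\infty)$, and it vanishes at $0$ and at $h$. It therefore vanishes identically. The second identity in (A2) gives $\mathbb Eu_{xx}\equiv0$, and the first gives $\Gamma\equiv0$. Then $D(0)<0$, contrary to (D4). Thus $h=0$, and $m_n/h_n\to u_{xx}(0,0)$.

*Marginality.* Suppose that $b\,u_{xx}(0,0)<1$. Then $\Gamma'(0)<1$, so $D$ is strictly increasing near zero. By (D4), $d\rho$ has no support on some interval $(0,\varepsilon)$.

Let $t_*$ be the first positive support point of $d\rho$, or $q$ if there is none. In both cases $D(t_*)=0$. Also $\Gamma(t_*-)\le t_*$. For $t_*<q$, this holds because $t_*$ is an interior minimum of $D$. For $t_*=q$, it holds because $\Gamma\le q$.

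On $(0,t_*)$, the function $\Gamma(t)/t$ is convex by D.1. Its limit at the left endpoint is below one, and its limit at the right endpoint is at most one. So $\Gamma(t)<t$ throughout the interval. This gives $D(0)<D(t_*)=0$, again contrary to (D4).

Therefore $u_{xx}(0,0)\ge1/b$, and (D2) proves Theorem 5. ∎

## E. From binary examples to Gaussian couplings

Fix $y$, and allow constants to depend on it. Up to an additive constant, the examples with index $\mu$ contribute to the exponent in (1) the random function

$$
X(\xi)=\frac\beta{2\sqrt\alpha}\sum_u\Big(\frac{(\eta^{u\mu}\cdot\xi^u)^2}N-1\Big).
$$

These $M$ functions are independent.

By the Hubbard–Stratonovich transform, the bits of a teacher's example are conditionally independent with mean $\tanh(w/\sqrt N)$. The variable $w$ is uniformly sub-Gaussian and converges to $\mathcal N(0,\theta)$. The projections $\eta^{u\mu}\cdot\xi^u/\sqrt N$ are therefore uniformly sub-Gaussian.

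Their joint moments of order at most four agree, up to a uniform $o_N(1)$, with those of centered Gaussians. In SDN, the covariance is

$$
r^{2\cdot\mathbf 1_{u\ne v}}R(\xi^u,\tilde\xi^v)+r^2\theta\,m_u\tilde m_v.
$$

In SDD, it is the same for $u=v$ and zero otherwise. Since $\theta=O(\alpha^{-1/2})$, up to errors $O(\alpha^{-3/2})+o_N(1)$ we have

$$
\mathbb EX(\xi)=\frac{\beta\lambda}{2\alpha}\sum_um_u^2,\qquad
\operatorname{Cov}\big(X(\xi),X(\tilde\xi)\big)=\frac{\beta^2}{2\alpha}\sum_{u,v}\big(c+(1-c)\mathbf 1_{u=v}\big)R(\xi^u,\tilde\xi^v)^2.
$$

The data term in (2) is a sum of $M$ independent Gaussian functions with exactly this mean and covariance.

For any probability measure independent of $X$, Taylor's formula gives

$$
\mathbb E\log\langle e^X\rangle=\mathbb E\langle X\rangle+\tfrac12\mathbb E\big(\langle X^2\rangle-\langle X\rangle^2\big)+O(\alpha^{-3/2}).
$$

Indeed, the remainder is at most $C\,\mathbb E\big[\langle|X|^3e^{|X|}\rangle\langle e^{|X|}\rangle\big]$, and $\sqrt\alpha\,X(\xi)$ is uniformly subexponential. The same expansion holds for the Gaussian functions. Replacing the $M$ terms one at a time changes the free energy by $O(\alpha^{-1/2})+o_N(1)$.

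This comparison is unchanged if $\frac{\varepsilon\beta N}2\sum_um_u^2$ is added to both exponents. The perturbed free energy of (1) is convex in $\varepsilon$, has derivative $\frac\beta2\mathbb E\langle m_1^2\rangle$ at zero, and approximates $F_{N,y}(\lambda+\varepsilon)$.

For $\lambda>\lambda_c$, take the difference quotient with $\varepsilon=-\lambda$, and use $F(\lambda)>F(0)$. For $\lambda<\lambda_c$, take $0<\varepsilon<\lambda_c-\lambda$, and use $F(\lambda+\varepsilon)=F(\lambda)$, which follows from Theorem 2(b). This proves Corollary 3. ∎

## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas, *Communication-efficient learning of deep networks from decentralized data*, AISTATS (2017).

[2] G. Catania, A. Decelle, G. Manzan, B. Seoane and D. Tantari, *A solvable model for unsupervised federated learning*, arXiv:2606.13045.

[3] C. Baldassi et al., *Unreasonable effectiveness of learning neural networks*, PNAS 113 (2016).

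[4] W.-K. Chen, *On the mixed even-spin Sherrington–Kirkpatrick model with ferromagnetic interaction*, Ann. Inst. H. Poincaré Probab. Stat. 50 (2014).

[5] G. Toulouse, *On the mean field theory of mixed spin glass-ferromagnetic phases*, J. Physique Lett. 41 (1980).

[6] P. Lopatto, *Full replica symmetry breaking in the Sherrington–Kirkpatrick model*, arXiv:2607.11756.

[7] Y. R. Pei, *Vertical and reentrant ferromagnetic boundaries below the Nishimori point*, arXiv:2609.37479.

[8] E. Subag, *Free energy landscapes in spherical spin glasses*, Duke Math. J. 173 (2024).

[9] W.-K. Chen, D. Panchenko and E. Subag, *Generalized TAP free energy*, Comm. Pure Appl. Math. 76 (2023).

[10] S. Chatterjee, *Disorder chaos and multiple valleys in spin glasses*, arXiv:0907.3381.

[11] R. S. Ellis and C. M. Newman, *Necessary and sufficient conditions for the GHS inequality with applications to analysis and probability*, Trans. Amer. Math. Soc. 237 (1978).

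[12] Y. Deshpande, E. Abbe and A. Montanari, *Asymptotic mutual information for the balanced binary stochastic block model*, Inf. Inference 6 (2017).

[13] F. Camilli, P. Contucci and E. Mingione, *The solution of the Hopfield model with Gaussian patterns*, arXiv:2610.32618; A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and J.-C. Mourrat, *Free energy of the Hopfield model*, arXiv:2611.03306.

[14] A. Auffinger and W.-K. Chen, *The Parisi formula has a unique minimizer*, Comm. Math. Phys. 335 (2015).

[15] A. Jagannath and I. Tobasco, *A dynamic programming approach to the Parisi functional*, Proc. Amer. Math. Soc. 144 (2016); *Some properties of the phase diagram for mixed p-spin glasses*, Probab. Theory Relat. Fields 167 (2017).

[16] D. Panchenko, *Free energy in the mixed p-spin models with vector spins*, Ann. Probab. 46 (2018).

[17] H.-B. Chen, *Free energy in spin glass models with conventional order*, J. Stat. Phys. 191 (2024).

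[18] H.-B. Chen, *FRSB in the SK spin glass: convergence to full-interval support at zero temperature*, arXiv:2607.18032.

[19] F. Guerra, *Broken replica symmetry bounds in the mean field spin glass model*, Comm. Math. Phys. 233 (2003).

[20] D. Féral and S. Péché, *The largest eigenvalue of rank one deformation of large Wigner matrices*, Comm. Math. Phys. 272 (2007).
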